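# Dirichlet Process Gaussian Mixtures Are Inconsistent on Low-Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dirichlet process mixture of Gaussians is the default Bayesian nonparametric model for an unknown distribution. Its consistency theory assumes that the data have a density, which excludes data on a low-dimensional manifold. We show that without this assumption the standard model, with a normal-inverse-Wishart base measure, is inconsistent even in the weak topology. For the Swiss roll, and for every compactly supported distribution containing a low-dimensional cylinder, a fixed neighbourhood of the truth receives exponentially small posterior probability. For a broad class of distributions in a proper subspace we determine the limit of the posterior: it maximizes a likelihood in which the mixture weights are raised to a power fixed by the codimension. The cause is the tail of the prior on precision matrices. Among regular tails, the posterior is consistent at every compactly supported distribution if and only if the negative log-prior grows faster than every power of the precision.

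## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^D$ be independent draws from a distribution $\mathbb P^*$ that we wish to learn. The usual Bayesian nonparametric model for this task is the Dirichlet process (DP) mixture of Gaussians (Ferguson, 1973; Lo, 1984; Escobar and West, 1995; Müller et al., 1996). Write $\phi_\theta$ for the Gaussian density with mean $\mu$ and precision matrix $\Lambda$. The prior $\Pi$ and the posterior $\Pi_n$ are given by
$$G\sim \mathrm{DP}(\alpha G_0),\qquad p_G=\int\phi_\theta\,\mathrm dG(\theta),\qquad \Pi_n(\mathrm dG)\propto\prod_{i=1}^n p_G(x_i)\,\Pi(\mathrm dG).$$
Let $\mathbb P_G$ be the distribution with density $p_G$. The posterior is *consistent* at $\mathbb P^*$ if $\Pi_n(\mathbb P_G\in\mathcal U)\to1$ almost surely for every weak neighbourhood $\mathcal U$ of $\mathbb P^*$.

Consistency is known for large classes of densities, but many datasets have no density. They may lie on a manifold, obey a linear constraint, or contain a discrete or censored feature. One might expect the model to cope. Gaussian mixtures approximate every distribution weakly, and the DP itself is consistent everywhere. DP mixtures of flat Gaussians have also been used specifically to learn manifolds (Chen et al., 2010).

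To our knowledge the following basic question has remained open: *does the standard DP mixture learn a distribution that has no density?* We show that in general it does not. It fails on the uniform distribution on a segment in the plane, on the Swiss roll, and on a planar circle in $\mathbb R^7$. The reason is that thin components raise the likelihood, and the prior charges each component separately for being thin. One long component is therefore preferred to many short ones, and this preference does not fade as $n$ grows.

Our analysis starts from a theorem that assumes no density: the posterior concentrates on near-maximizers of a penalized likelihood (Theorem 1). From it we derive a general inconsistency theorem (Theorem 2), and a formula for the limit of the posterior when the data lie in a subspace (Theorem 3).

We then show how to restore consistency. Replacing the exponential tail of the Wishart distribution by $\exp(-t^a)$ does not help for any $a\ge1$. A tail such as $\exp(-e^t)$ gives consistency at every sub-Gaussian distribution, whatever its support (Theorem 4).

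## 2 Related Work and Motivation

**Consistency of DP mixtures.** Following Schwartz (1965), existing proofs require the prior to charge Kullback–Leibler (KL) neighbourhoods of the truth (Ghosal et al., 1999; Tokdar, 2006; Shen et al., 2013; Canale and De Blasi, 2017; arXiv:2612.37389). If $\mathbb P^*$ has a singular part, these neighbourhoods contain no mixture. The closest work is that of Berenfeld et al. (2024), who obtain contraction rates for location-scale mixtures when the data have a density in a tube around a manifold. Consistency results for Bayesian subspace models also assume an ambient density (St. Thomas et al., 2014).

**Bayesian inconsistency.** Diaconis and Freedman (1986) and Barron et al. (1999) constructed inconsistent posteriors in other models. Miller and Harrison (2013) showed that DP mixtures misestimate the number of components, which is compatible with learning the distribution. Chandra et al. (2023) found degenerate clusterings when $D\to\infty$ with $n$ fixed. In our results the dimension and the prior are fixed, and the distribution itself is misestimated.

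**Likelihoods of singular data.** Loaiza-Ganem et al. (2022), extending Dai and Wipf (2019), proved that densities can diverge on a manifold while converging to an arbitrary smooth distribution on it. Their proof compares the height of a narrow Gaussian with the volume of manifold that it covers, and we use an affine-invariant form of this comparison in Theorem 2. Their result does not determine the behaviour of a posterior: our Theorems 2 and 4 concern the same likelihood and reach opposite conclusions.

## 3 Posterior Inconsistency

### 3.1 An Illustrative Example

Let $\mathbb P^*$ be uniform on $[-1,1]\times\{0\}\subset\mathbb R^2$, and use a centred normal-inverse-Wishart base measure with identity scale. A component with vertical precision $\Omega$ that holds $k$ points gains $\frac k2\log\Omega$ in log-likelihood and loses about $\Omega/2$ in log-prior. It therefore takes $\Omega\approx k$.

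Splitting the data into two equal clusters halves this precision, at a cost of $\frac12\log2\approx0.35$ per point. The gain from a better horizontal fit is at most the KL divergence from the uniform distribution to the best Gaussian, which is $\frac12\log(\pi e/6)\approx0.18$ per point. So the split is rejected, although approximating the uniform distribution requires arbitrarily many splits. This calculation is heuristic. Corollary 1 proves that in the limit a single Gaussian carries at least $70\%$ of the mass.

### 3.2 The Penalized Likelihood Theorem

We consider base measures $G_0$ under which
$$\Lambda\ \text{ has density}\ \propto|\Lambda|^{(\nu-D-1)/2}e^{-\psi(\operatorname{tr}\Psi\Lambda)},\qquad \mu\mid\Lambda\sim N\big(m_0,(\lambda\Lambda)^{-1}\big).$$
Here $\nu>D-1$, $\Psi\succ0$, $\lambda>0$, and $\psi:[0,\infty)\to[0,\infty)$ is convex and strictly increasing with $\psi(0)=0$. The normal-inverse-Wishart prior is the case $\psi(t)=t/2$. All hyperparameters, including $\alpha>0$, are arbitrary and fixed.

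A *mixture* $q=\sum_jw_j\phi_{\theta_j}$ is a finite list of components whose weights sum to at most one. Its *cost* is $U(q)=\sum_jU(\theta_j)$, where
$$U(\theta)=\psi(\operatorname{tr}\Psi\Lambda)+\tfrac\lambda2(\mu-m_0)^\top\Lambda(\mu-m_0).$$
Define
$$F(q)=\sum_{i=1}^n\log q(x_i)-U(q),\qquad F^*=\sup_qF(q).$$
A dataset is *$R$-bounded* if $\frac1n\sum_i|x_i|^2\le R$ and $\max_i|x_i|^2\le R\log n$. We call $\mathbb P^*$ *sub-Gaussian* if $\int e^{c|x|^2}\mathrm d\mathbb P^*<\infty$ for some $c>0$. In that case there is an $R$ for which the sample is almost surely $R$-bounded for all large $n$.

**Theorem 1 (Penalized Likelihood):** Fix $R\ge1$ and $\epsilon\in(0,1]$. From the stick-breaking representation of $G$ one can form a mixture $q_G$, depending on $n$ and $R$ but not on the data, with $\|p_G-q_G\|_1\le3/n$. For all large $n$ and every $R$-bounded dataset:

1. With $\Pi_n$-probability at least $1-2e^{-\epsilon n/5}$, the mixture $q_G$ has at most $\epsilon n$ components and $F(q_G)\ge F^*-\epsilon n$.
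2. Every event $\mathcal A$ determined by $q_G$ satisfies $\Pi_n(\mathcal A)\le e^{Dn}\,\Pi(\mathcal A)^{1/2}$.

**Proof:** See App. A.2.

For singular data $F^*$ can be of order $n\log n$, while the shape of the fitted distribution is decided at order $n$. Theorem 1 lets us work at order $n$ without computing $F^*$. To rule out a mixture, it suffices to exhibit a better one.

### 3.3 The Inconsistency Theorem

**Definition 1 (Cylinders):** Let $D\ge2$. We say that $\mathbb P^*$ *contains a cylinder* if, in some affine coordinates $(y,t)\in\mathbb R^{D-1}\times\mathbb R$,
$$\mathbb P^*\ge\beta\,\pi\otimes\mathrm{Unif}(T).$$
Here $\beta>0$, $T$ is an interval of positive length, and $\pi$ is a probability measure on an analytic embedded submanifold of $\mathbb R^{D-1}$ of dimension at most $D-2$.

The rest of $\mathbb P^*$ is unrestricted. The definition covers:

- positive continuous densities on the Swiss roll, where $\pi$ lives on an arc of a spiral;
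- positive continuous densities on a flat piece of dimension between $1$ and $D-1$, such as those created by a discrete or censored feature;
- any distribution on a lower-dimensional analytic manifold, with an independent uniform feature appended.

We call $\psi$ *doubling* if $\sup_{t\ge1}\psi(2t)/\psi(t)<\infty$. This includes the normal-inverse-Wishart prior.

**Theorem 2 (Inconsistency):** Let $\psi$ be doubling, and let $\mathbb P^*$ be compactly supported and contain a cylinder. For every bounded Borel set $B$ there is $c>0$ such that, almost surely, for all large $n$,
$$\Pi_n\big(\mathbb P_G(B)>1-c\big)\le e^{-n/6}.$$
This remains true if each observation is displaced arbitrarily by at most $n^{-1/2}$ before the posterior is computed.

**Proof sketch:** Suppose that most components are short along the axis of the cylinder. Cut the cylinder into many slices. Each slice then pays for its own approximation of the same cross-section $\pi$. Stretching the components of one slice along the whole axis gives a comparable fit at a small fraction of the cost. Spending the savings on thinner components improves $F$ by more than Theorem 1 allows. The full proof is in App. A.3.

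If $B$ is an open ball containing the support, then $\{\mathbb P:\mathbb P(B)>1-c\}$ is a weak neighbourhood of $\mathbb P^*$. Hence neither the posterior nor its mean converges to $\mathbb P^*$.

**The effect of noise.** Exactly singular samples form a null set under the model, but the last sentence of Theorem 2 shows that the failure is not confined to this set. Under small noise of size $\sigma$, it lasts at least until $n$ reaches $\sigma^{-2}$.

### 3.4 The Limit Theorem

For data in a subspace we can say what is learned instead of $\mathbb P^*$. Let $V$ be an affine subspace of dimension $1\le d<D$, and put $\kappa=(D-d)/2$. For a finite or countable mixture $\sigma=\sum_jv_j\bar\phi_{\vartheta_j}$ of nondegenerate Gaussians on $V$, define
$$g_\sigma=\sum_jv_j^{1+\kappa}\,\bar\phi_{\vartheta_j},\qquad\mathcal J(\sigma)=\int\log g_\sigma\,\mathrm d\mathbb P^*.$$
Let $\mathcal P^\dagger$ be the set of distributions $\sum_jv_j\bar\phi_{\vartheta_j}$ obtained from the maximizers of $\mathcal J$ subject to $\sum_jv_j=1$.

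**Theorem 3 (Limit of the Posterior):** Use the normal-inverse-Wishart prior with $m_0\in V$. Let $\mathbb P^*$ be a sub-Gaussian distribution on $V$. Assume that for some $C<\infty$ and $\omega\in(\frac1{1+\kappa},1]$,
$$\mathbb P^*(E)\le C\operatorname{vol}_d(E)^\omega\quad\text{for every ellipsoid }E\subset V.\tag{1}$$
Then $\mathcal P^\dagger$ is nonempty and weakly compact. Almost surely, $\Pi_n(\mathbb P_G\in\mathcal U)\to1$ for every weakly open $\mathcal U\supset\mathcal P^\dagger$.

**Proof:** See App. A.4.

Condition (1) is the affine curvature condition of Oberlin (2000). Every bounded density on $V$ satisfies it with $\omega=1$.

The uniform distribution on a circle satisfies (1) with $\omega=1/3$. Indeed, a subset of length $\ell$ contains three points at mutual distances at least a constant times $\ell$, and these span a triangle of area at least a constant times $\ell^3$. So for a planar circle centred at $m_0$ in $\mathbb R^D$ with $D\ge7$, every limit has a density on the plane, and even the support is learned incorrectly.

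**Corollary 1:** In the setting of Theorem 3:

1. Unless $\mathbb P^*$ is a finite mixture of Gaussians on $V$ with equal weights, some weak neighbourhood of $\mathbb P^*$ has posterior probability tending to zero almost surely.
2. Suppose that $\mathbb P^*$ has a bounded density $p^*$ on $V$, and let $\Delta=\min_\vartheta\mathrm{KL}(p^*\|\bar\phi_\vartheta)$. Then the largest weight of every maximizer is at least $e^{-\Delta/\kappa}$.

**Proof:** Let $\sigma$ be a maximizer with largest weight $v_1$. Multiply $v_1$ by $e^t$, renormalize, and differentiate $\mathcal J$ at $t=0$. This gives
$$\int \frac{v_1^{1+\kappa}\bar\phi_{\vartheta_1}}{g_\sigma}\,\mathrm d\mathbb P^*=v_1.$$
Suppose that $\mathbb P^*$ has density $p^*=\sum_jv_j\bar\phi_{\vartheta_j}$ and that the positive weights are not all equal. Then $g_\sigma<v_1^\kappa p^*$ everywhere, so the integral exceeds $v_1$, a contradiction. Since $\mathcal P^\dagger$ is compact, part 1 follows.

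For part 2, comparison with the best single Gaussian and Jensen's inequality give
$$-\Delta\le\int p^*\log(g_\sigma/p^*)\le\log\sum_jv_j^{1+\kappa}\le\kappa\log v_1.\qquad\square$$

In the example of Sec. 3.1, part 2 gives $v_1\ge6/(\pi e)>0.7$. Part 1 shows that a mixture of two distinct Gaussians with unequal weights is misestimated once a column of zeros is appended to the data, if $m_0=0$.

**Differences from ordinary misspecification.** Under standard conditions, a misspecified posterior approaches the KL projection of the truth, and the influence of the prior disappears (Kleijn and van der Vaart, 2006). That would correspond to $\kappa=0$. Here the model approximates $\mathbb P^*$ arbitrarily well, but the prior remains in the limit through $\kappa$. It favours concentrated weights, much like the entropic prior of Brand (1999) with a strength proportional to $n$.

## 4 Restoring Consistency

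The failure above arises because thin components absorb a log-prior cost of order $n$. With a steeper $\psi$, a slight widening removes almost all of this cost. We call $\psi$ *rapidly growing* if $\psi(\gamma t)/\psi(t)\to0$ as $t\to\infty$ for every $\gamma\in(0,1)$. An example is $\psi(t)=e^t-1$.

**Theorem 4 (Light-Tail Consistency):** If $\psi$ is rapidly growing, then the posterior is consistent at every sub-Gaussian distribution on $\mathbb R^D$.

**Proof sketch:** Multiplying a Gaussian mixture by one plus a Gaussian bump gives a mixture with twice as many components. The change in log-likelihood does not depend on how thin the components are, and a slight widening pays for the new ones. A near-maximizer of $F$ therefore cannot give any bump less mass than $\mathbb P^*$ does. The full proof is in App. A.5.

Theorems 2 and 4 together locate the boundary between the two behaviours.

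**Corollary 2:** Let $D\ge2$, and suppose that $\psi$ is differentiable with $t\psi'(t)/\psi(t)\to a\in[1,\infty]$. The posterior is consistent at every compactly supported distribution if and only if $a=\infty$.

**Proof:** For $\gamma\in(0,1)$, integrating $\psi'/\psi$ gives $\log(\psi(t)/\psi(\gamma t))\to a\log(1/\gamma)$. If $a=\infty$, Theorem 4 applies. Otherwise $\psi$ is doubling, and Theorem 2 applies to the uniform distribution on a segment. $\square$

**The price of light tails.** The proof of Theorem 4 shows that, with high posterior probability, every component of $q_G$ has variance at least $n^{-o(1)}$ in every direction. Such a posterior cannot approach a hyperplane at a polynomial rate.

## 5 Conclusions, Scope, and Limitations

The standard DP mixture of Gaussians can converge to the wrong distribution when the data are low-dimensional. We identified its limit on subspaces and determined which regular prior tails avoid the problem.

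Our conditions for failure are sufficient, and we do not characterize all distributions at which the normal-inverse-Wishart posterior is consistent. The proof of Theorem 2 gives a very small constant $c$. The effect is quantified explicitly only on subspaces, by Theorem 3 and Corollary 1. We also assume fixed hyperparameters and a separate covariance for each component, so our results do not cover hyperpriors or shared covariances.

## A Proofs

### A.1 Preliminaries

Apply the map $x\mapsto\Psi^{-1/2}(x-m_0)$, adjusting $R$, so that $m_0=0$ and $\Psi=I$. The prior is then rotation invariant. Constants $c,C>0$ may change from line to line and do not depend on $n$, which is always assumed large.

We identify $\theta$ with the natural parameter $(\Lambda\mu,\Lambda)$, which ranges over an open convex cone $\Theta$. The function
$$Q_\theta(x)=(x-\mu)^\top\Lambda(x-\mu)=\sup_u\big\{2u^\top(\Lambda x-\Lambda\mu)-u^\top\Lambda u\big\}$$
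is convex and positively homogeneous in $\theta$. Hence $U(\theta)=\psi(\operatorname{tr}\Lambda)+\frac\lambda2Q_\theta(0)$ is convex. In these coordinates $G_0$ has density proportional to $|\Lambda|^{(\nu-D-2)/2}e^{-U}$. Since $\psi$ grows at least linearly,
$$\operatorname{tr}\Lambda+Q_\theta(0)\le C(1+U(\theta)),\qquad\int e^{\gamma U}\mathrm dG_0<\infty\quad\text{for }\gamma<1.\tag{2}$$
In particular $q\le C(1+U(q))^{D/2}$, so $F^*$ is finite.

For $\gamma\in(0,1]$, let $q^{[\gamma]}$ be the mixture with each $\theta_j$ replaced by $\gamma\theta_j$. This keeps the means and multiplies the precisions by $\gamma$. We have $q^{[\gamma]}\ge\gamma^{D/2}q$ and $U(q^{[\gamma]})\le\gamma U(q)$. From $F(q^{[\gamma]})\le F^*$ we obtain
$$\sum_i\log q(x_i)\le F^*+\gamma U(q)+\frac{nD}2\log\frac1\gamma.\tag{3}$$
Taking $\gamma=1/2$ shows that
$$F(q)\ge F^*-n\quad\Longrightarrow\quad U(q)\le(D+2)n.\tag{4}$$

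Put $\tau=1/(5D)$, and call a component *mild* if $\operatorname{tr}\Lambda+Q_\theta(0)\le n^\tau$. The next lemma uses Carathéodory's theorem as in Lindsay (1983).

**Lemma 1:** In any mixture $q$, the mild components can be reweighted so that at most $\sqrt n$ of them remain, and the new mixture $\tilde q$ satisfies $\tilde q\ge e^{-o(1)}q$ on $\{|x|\le\log n\}$. The $o(1)$ term does not depend on $q$.

**Proof:** Take an $n^{-2\tau}$-net of this ball with at most $\sqrt n-1$ points. By Carathéodory's theorem for cones, at most $\sqrt n$ of the mild components can reproduce the total weight of the mild part and its values on the net. A mild component satisfies
$$|\nabla\log\phi_\theta(x)|\le|\Lambda x|+|\Lambda\mu|\le n^\tau(1+|x|),$$
and so does any positive combination of such components. The two mild parts therefore agree on the ball up to a factor $\exp(2n^{-\tau}(1+\log n))$. $\square$

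### A.2 The Penalized Likelihood Theorem

Let $Z_n=\int\prod_ip_G(x_i)\,\mathrm d\Pi$.

**Lemma 2:** Uniformly over $R$-bounded datasets, $Z_n\ge\exp(F^*-o(n))$.

**Proof:** Take a mixture with $F(q)\ge F^*-1$. By (2) and (4), at most $Cn^{1-\tau}$ of its components are not mild. After applying Lemma 1, we may assume that $q$ has $k\le Cn^{1-\tau}$ components, that $U(q)\le(D+2)n$, and that $F(q)\ge F^*-o(n)$.

Fix a closed ball $\Xi\subset\Theta$, and let $\Theta_j=(1-\frac1n)\theta_j+\frac1n\Xi$. By convexity, every $\theta\in\Theta_j$ satisfies
$$U(\theta)\le U(\theta_j)+C,\qquad Q_\theta(x)\le Q_{\theta_j}(x)+C(1+|x|^2)/n.$$
It also satisfies $\Lambda\succeq(1-\frac1n)\Lambda_j$ and $(c/n)I\preceq\Lambda\preceq CnI$. The set $\Theta_j$ has volume at least $n^{-C}$. Consequently,
$$G_0(\Theta_j)\ge n^{-C}e^{-U(\theta_j)},\qquad\phi_\theta(x)\ge e^{-C(1+|x|^2)/n}\phi_{\theta_j}(x)\quad\text{for }\theta\in\Theta_j.\tag{5}$$

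The evidence is a sum over partitions $\mathcal C$ of $\{1,\dots,n\}$ (Antoniak, 1974; Lo, 1984):
$$Z_n=\sum_{\mathcal C}p(\mathcal C)\prod_{S\in\mathcal C}\int\prod_{i\in S}\phi_\theta(x_i)\,\mathrm dG_0(\theta),\qquad p(\mathcal C)=\frac{\prod_{S\in\mathcal C}\alpha\,(|S|-1)!}{\alpha(\alpha+1)\cdots(\alpha+n-1)}.$$
Expand $\prod_iq(x_i)$ as a sum over assignments of points to components. An assignment with counts $n_j$ and induced partition $\mathcal C$ has weight
$$\prod_jw_j^{n_j}\le\frac{\prod_jn_j!}{n!}\le n^{Ck}p(\mathcal C),$$
where the first inequality follows from the multinomial theorem. Each partition arises from at most $k^k$ assignments. Applying (5) to each block gives
$$\prod_iq(x_i)\le n^{Ck}e^{U(q)}Z_n.$$
Since $k\log n=o(n)$, the lemma follows. $\square$

**Proof of Theorem 1:** Write $G=\sum_jw_j\delta_{\theta_j}$ in stick-breaking form (Sethuraman, 1994), and regard $\Pi$ and $\Pi_n$ as laws of these variables. Let $N$ be the first index after which the remaining mass is below $n^{-R-D-1}$. The negative logarithm of the remaining mass has independent exponential increments. Hence $N-1$ is Poisson with mean $\alpha(R+D+1)\log n$ (Muliere and Tardella, 1998).

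With $\phi_0$ the standard Gaussian density, set
$$q_G=\Big(1-\frac1n\Big)\sum_{j\le N}w_j\phi_{\theta_j}+\frac1n\phi_0.$$
Then $\|p_G-q_G\|_1\le3/n$. The atoms are independent of $N$, so (2) gives
$$\int e^{\gamma U(q_G)}\,\mathrm d\Pi\le n^{C_\gamma}\quad\text{for }\gamma<1.\tag{6}$$

The normalized remainder $G'$ has law $\mathrm{DP}(\alpha G_0)$ and is independent of $q_G$. Put $\xi=\int|\Lambda|^{1/2}\mathrm dG'$. Since $\phi_0(x_i)\ge n^{-R}$,
$$p_G(x_i)\le(1-1/n)^{-1}\max(1,n^{-D}\xi)\,q_G(x_i).$$
Jensen's inequality and (2) give $\mathbb E\xi^n\le\int|\Lambda|^{n/2}\mathrm dG_0\le(Cn)^{Dn/2}$. Thus, for every event $\mathcal A$ determined by $q_G$,
$$\Pi_n(\mathcal A)\le\frac8{Z_n}\int_{\mathcal A}\prod_iq_G(x_i)\,\mathrm d\Pi\le e^{-F^*+o(n)}\int_{\mathcal A}\prod_iq_G(x_i)\,\mathrm d\Pi.\tag{7}$$

For part 2, insert (3) with $\gamma=1/4$ into (7). The Cauchy–Schwarz inequality and (6) give
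$$\Pi_n(\mathcal A)\le2^{Dn}e^{o(n)}\Pi(\mathcal A)^{1/2}\le e^{Dn}\Pi(\mathcal A)^{1/2}.$$

For part 1, consider the event $F(q_G)<F^*-\epsilon n$. Averaging this inequality with (3) for $\gamma=e^{-\epsilon/D}$ gives
$$\sum_i\log q_G(x_i)\le F^*-\frac{\epsilon n}4+\frac{1+\gamma}2U(q_G).$$
By (6) and (7), the event has posterior probability at most $e^{-\epsilon n/5}$. Finally, the Poisson tail gives $\Pi(N+1>\epsilon n)\le e^{-cn\log n}$, so part 2 bounds the posterior probability of this event by $e^{-n}$. $\square$

For Theorems 3 and 4 we use the following consequence. Call a sequence $q_n=q_{G_n}$, defined along increasing sample sizes, *asymptotically optimal* if it has $o(n)$ components and $F(q_n)\ge F^*-o(n)$.

**Lemma 3:** Fix a data sequence that is eventually $R$-bounded, and a set $\mathcal P$ of distributions. Suppose that every asymptotically optimal sequence has a subsequence converging weakly to a member of $\mathcal P$. Then $\Pi_n(\mathbb P_G\in\mathcal U)\to1$ for every open $\mathcal U\supset\mathcal P$.

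**Proof:** Otherwise, applying part 1 of Theorem 1 with $\epsilon=1,\frac12,\frac13,\dots$ produces an asymptotically optimal sequence with $\mathbb P_{G_n}\notin\mathcal U$. Since $\|p_{G_n}-q_n\|_1\to0$, this contradicts the hypothesis. $\square$

### A.3 The Inconsistency Theorem

**Lemma 4:** Let $\mathcal K\subset\mathbb R^k$ be a compact semianalytic set of measure zero, and let $M>0$. There is a constant $C_0$ with the following property. For every invertible affine map $\Phi$ and every $\rho\in(0,1]$, the set $K_0=\Phi(\mathcal K)\cap\{|y|^2\le M\}$ is covered by at most $C_0\rho^{1-k}$ balls of radius $\rho$ centred in $K_0$.

**Proof:** Let $K_l=K_{l-1}+[-\rho,\rho]e_l$ for $l=1,\dots,k$. As $\Phi$, $\rho$ and a line vary, the intersections of $K_l$ with the line form a family definable in the o-minimal structure $\mathbb R_{\rm an}$. The members of any such family have a uniformly bounded number of connected components (van den Dries and Miller, 1996).

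Integrating over lines parallel to $e_l$ therefore gives $\operatorname{vol}K_l\le\operatorname{vol}K_{l-1}+C\rho$, and so $\operatorname{vol}K_k\le C\rho$. Take a maximal $\rho$-separated subset of $K_0$. The open balls of radius $\rho/2$ around its points are disjoint and lie in $K_k$, which bounds their number. $\square$

**Proof of Theorem 2:** Rotate so that the last axis is parallel to the axis of the cylinder. The new $y$ is an invertible affine function of the old $y$. The new $t$ is a nonzero multiple of the old $t$ plus an affine function of $y$. By restricting $\pi$ to a small closed ball and shrinking $T$ and $\beta$, we may therefore assume that
$$\mathbb P^*\ge\beta\,\pi\otimes\mathrm{Unif}(T)$$
in orthonormal coordinates, with $\pi$ supported on a compact semianalytic null set $\mathcal K\subset\mathbb R^{D-1}$.

Generate each $x_i=(y_i,t_i)$ from $\pi\otimes\mathrm{Unif}(T)$ with probability $\beta$, and otherwise from the normalized remainder of $\mathbb P^*$. Let $\mathcal I$ be the set of indices $i\le n$ of the first kind. Almost surely, $m=|\mathcal I|\ge\beta n/2$ for all large $n$.

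We will choose constants $A,M,\delta,H,\rho,L$ in this order, each independently of the later ones.

*Step 0: removing the displacement.* Let $\tilde x_i$ be the displaced data and $\tilde F$ their objective. The symbol $F$ refers to the undisplaced data. If $U(q)\le(D+2)n$, then every component of $q$ has $\operatorname{tr}\Lambda\le Cn$, so $Q_\theta(x_i)\le2Q_\theta(\tilde x_i)+C$. Hence $q^{[1/2]}(x_i)\ge c\,q(\tilde x_i)$, and
$$F(q^{[1/2]})\ge\tilde F(q)-Cn.$$
Exchanging the two datasets and using (4) gives $\tilde F^*\ge F^*-Cn$.

Apply Theorem 1 to the displaced data with $\epsilon=1$. There is a constant $A$ such that, with posterior probability at least $1-2e^{-n/5}$, the mixture $q=q_G^{[1/2]}=\sum_jw_j\phi_{\theta_j}$ satisfies
$$F(q)\ge F^*-An,\qquad\sum_j\big(1+U(\theta_j)\big)\le An.\tag{8}$$

Split $T$ into $L$ equal slices $T_1,\dots,T_L$. For $i\in\mathcal I$, let $s_i$ be the index of the slice containing $t_i$. Put $E_j=\{Q_{\theta_j}\le M\}$. Call component $j$ *long* if the projection of $E_j$ on the last axis is longer than a slice, and *short* otherwise.

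Let $S_s$ be the set of short components for which $E_j$ meets $\mathbb R^{D-1}\times T_s$. Each component belongs to at most three of these sets. Define
$$q_s=\sum_{j\in S_s}w_j\phi_{\theta_j}\mathbf 1_{E_j},\qquad h_s(y)=\frac L{|T|}\int_{T_s}q_s(y,t)\,\mathrm dt.$$
Suppose that (8) holds and that the long components have total weight at most $\delta$. We will reach a contradiction outside an event of small posterior probability.

*Step 1: most points are explained by their own slice.* Suppose that, at $n_1$ of the data points, the components with $x_i\notin E_j$ supply at least a third of $q(x_i)$. Since $\phi_{\theta/2}=2^{-D/2}e^{Q_\theta/4}\phi_\theta$,
$$F(q^{[1/2]})\ge F(q)-Dn+n_1(M/4-\log3).$$
By (8), a large enough $M$ ensures that $n_1\le\beta n/16$.

Next suppose that, at $n_2$ of the data points, the long part $q_{\rm long}$ supplies at least a third of $q(x_i)$. The reweighted mixture $q/2+q_{\rm long}/(2\delta)$ has the same cost as $q$. Its objective is at least $F(q)-n+n_2\log\frac1{3\delta}$. By (8), a small enough $\delta$ ensures that $n_2\le\beta n/16$.

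Therefore all but at most $m/4$ of the indices $i\in\mathcal I$ satisfy
$$q(x_i)\le3\,q_{s_i}(x_i).\tag{9}$$

*Step 2: other slices explain them nearly as well.* Call $i\in\mathcal I$ *lucky* if either of the following holds:

- $q_{s_i}(x_i)>H\,h_{s_i}(y_i)$;
- fewer than $L/H$ slices $s$ satisfy $h_s(y_i)\ge h_{s_i}(y_i)$.

Fix any mixture $q$ that does not depend on the data, and condition on $\mathcal I$. Given $y_i$, the index $s_i$ is uniform and $t_i$ is uniform within its slice. The first alternative has probability at most $1/H$ by Markov's inequality. The second holds for fewer than $L/H$ values of $s_i$. By independence, when $m\ge\beta n/2$ the probability of more than $m/4$ lucky indices is at most
$$2^n(2/H)^{\beta n/8}\le e^{-(2D+3)n},$$
for a large enough $H$ that does not depend on $L$.

Now integrate over the prior, and apply Markov's inequality and the Borel–Cantelli lemma. Almost surely, for all large $n$, the event that $q_G^{[1/2]}$ has more than $m/4$ lucky indices has prior probability at most $e^{-(2D+2)n}$. By part 2 of Theorem 1, its posterior probability is at most $e^{-n}$. We discard this event.

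Combining this with (9), there are at least $m/2$ indices $i\in\mathcal I$ for each of which at least $L/H$ slices $s$ satisfy
$$h_s(y_i)\ge\frac{q(x_i)}{3H}.\tag{10}$$

*Step 3: choosing a slice.* Call a slice $s$ *cheap* if
$$\sum_{j\in S_s}w_j\le\frac{12H}L\qquad\text{and}\qquad\sum_{j\in S_s}\big(1+U(\theta_j)\big)\le\frac{12HAn}L.$$
Summed over $s$, the two left-hand sides are at most $3$ and $3An$. Hence at most $L/(2H)$ slices are not cheap. Counting pairs $(i,s)$, we find a cheap slice $s$ for which (10) holds at no fewer than $m/(4H)$ indices. Fix this slice.

*Step 4: stretching and refining its components.* Let $\bar\mu_j$ and $\bar\Lambda_j$ be the mean and precision of the $y$-marginal of component $j$. As $\bar\Lambda_j$ is a Schur complement, $\operatorname{tr}\bar\Lambda_j\le\operatorname{tr}\Lambda_j$. The projection of $E_j$ on the $y$-coordinates is $\bar E_j=\{|\bar\Lambda_j^{1/2}(y-\bar\mu_j)|^2\le M\}$. Therefore
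$$h_s(y)\le\frac L{|T|}\sum_{j\in S_s}w_j|\bar\Lambda_j|^{1/2}\mathbf 1_{\bar E_j}(y).\tag{11}$$

By Lemma 4, $\mathcal K\cap\bar E_j$ is covered by at most $C_0\rho^{2-D}$ sets $\{|\bar\Lambda_j^{1/2}(y-y')|\le\rho\}$ with $y'\in\mathcal K$. For each $j\in S_s$ and each such $y'$, create a Gaussian with
$$\text{mean }(y',0),\qquad\text{precision }\rho^{-2}\bar\Lambda_j\oplus1,\qquad\text{weight }\frac{w_jL\rho^{D-2}}{12HC_0}.$$
These weights sum to at most one because $s$ is cheap. Call the resulting mixture $q'$.

When $y$ lies in its covering set and $t\in T$, such a Gaussian has density at least $c\rho^{1-D}|\bar\Lambda_j|^{1/2}$. By (11), $q'(y,t)\ge c\rho^{-1}h_s(y)$ on $\mathcal K\times T$. So at the indices selected in Step 3,
$$q'(x_i)\ge c_1\rho^{-1}q(x_i),$$
where $c_1>0$ depends on neither $\rho$ nor $L$. Choose $\rho\le1$ so small that $\frac\beta{8H}\log(c_1/\rho)\ge A+2$.

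Since $\psi$ is doubling and $\mathcal K$ is bounded, the Gaussians created from component $j$ have total cost at most $C_\rho(1+U(\theta_j))$. Thus $U(q')\le12C_\rho HAn/L$, and we choose $L$ so that this is at most $n$. Then
$$F\big(\tfrac12q+\tfrac12q'\big)\ge F(q)-n\log2-n+(A+2)n>F(q)+An\ge F^*,$$
which is impossible.

*Step 5: conclusion.* With posterior probability at least $1-2e^{-n/5}-e^{-n}\ge1-e^{-n/6}$, the long components have total weight greater than $\delta$. The corresponding components of $q_G$ have variance at least $|T|^2/(8ML^2)$ in the last coordinate. Each of them gives the complement of $B$ a mass of at least some $c'>0$, whatever its mean. Hence $\mathbb P_G(B)\le1-\delta c'+3/n$. $\square$

### A.4 The Limit Theorem

Rotate so that $V=\mathbb R^d\times\{0\}$, and write $x=(y,z)$. In this subsection countable mixtures $\sigma$ may have total weight below one. Scaling up the weights strictly increases $\mathcal J$. Hence $\mathcal J^*=\sup\mathcal J$ is unchanged, and every maximizer has total weight one.

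Summing (1) over the ellipsoids $\{Q_\vartheta\le k\}$, $k=1,2,\dots$, shows that $\int\bar\phi_\vartheta^{\,\omega}\,\mathrm d\mathbb P^*\le C$ for every $\vartheta$. Sort the weights in decreasing order. Since $\omega\le1$ and $\omega(1+\kappa)>1$,
$$\int g_\sigma^\omega\,\mathrm d\mathbb P^*\le C,\qquad\int\Big(\sum_{j>k}v_j^{1+\kappa}\bar\phi_{\vartheta_j}\Big)^\omega\mathrm d\mathbb P^*\le Ck^{1-\omega(1+\kappa)}.\tag{12}$$
Together with the finite second moment of $\mathbb P^*$, this shows that $\mathcal J^*$ is finite.

**Lemma 5:** For every sequence $\sigma_n$ with sorted weights, there are a subsequence and a mixture $\sigma$ such that $(v_j^{(n)},\vartheta_j^{(n)})\to(v_j,\vartheta_j)$ whenever $v_j>0$, and
$$\lim_{\eta\downarrow0}\lim_{n}\int\log(g_{\sigma_n}+\eta)\,\mathrm d\mathbb P^*=\mathcal J(\sigma).$$

**Proof:** We first show that $\bar\phi_\vartheta\to0$ in $\mathbb P^*$-probability when $\vartheta=(\bar\mu,\bar\Lambda)$ leaves every compact set. Along a subsequence, one of four cases holds.

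- If $|\bar\Lambda|\to0$, the convergence is uniform.
- If $|\bar\Lambda|\to\infty$, each superlevel set is an ellipsoid of vanishing volume, and (1) applies.
- If $|\bar\Lambda|$ stays bounded above and below and $\|\bar\Lambda\|\to\infty$, each superlevel set lies in a slab of vanishing width. Its part in any fixed ball has vanishing probability by (1).
- Otherwise $\bar\Lambda$ stays in a compact set and $|\bar\mu|\to\infty$, so the convergence is locally uniform.

By a diagonal argument, assume that each weight converges and that each parameter either converges or leaves every compact set. Define $\sigma$ by the limits, setting $v_j=0$ in the latter case. By the claim and (12), $g_{\sigma_n}\to g_\sigma$ in probability, and the functions $\log(g_{\sigma_n}+\eta)$ are uniformly integrable. Their integrals therefore converge. Monotone convergence as $\eta\downarrow0$ finishes the proof. $\square$

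If $\mathcal J(\sigma_n)\to\mathcal J^*$, the limit in Lemma 5 is a maximizer. Its weights sum to one, so the corresponding distributions converge weakly. Thus $\mathcal P^\dagger$ is nonempty and compact.

**Lemma 6:** Fix $\eta>0$. Almost surely,
$$\sup_g\Big|\frac1n\sum_i\log(g(y_i)+\eta)-\int\log(g+\eta)\,\mathrm d\mathbb P^*\Big|\to0,$$
where the supremum is over mixtures $g$ on $V$ with $\sum_j\operatorname{tr}\bar\Lambda_j\le2(D+2)n$.

**Proof:** Fix $\zeta>0$ and put $\tau'=1/(4d(d+1))$. We cover the class in the supremum norm on the ball $\{|y|\le\log n\}$.

The components with trace at most $n^{\tau'}$ sum to a function whose supremum and Lipschitz constant are at most $n^{1/(8d)}$. Recording rounded values on a grid gives a $\zeta$-net of size at most $e^{\sqrt n}$ for these functions.

There are at most $Cn^{1-\tau'}$ other components. Each has the form $ae^{-|Wy-b|^2/2}$, with $a$ and $\|W\|$ polynomially bounded in $n$. Such a function is below $1/n$ on the ball unless $|b|$ is also polynomially bounded. These functions therefore have a $(1/n)$-net of polynomial size.

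Altogether, the class has a $2\zeta$-net of logarithmic size $O(n^{1-\tau'}\log n)$. The map $g\mapsto\log(g+\eta)$ is $(1/\eta)$-Lipschitz, and its values here are $O(\log n)$. Hoeffding's inequality, a union bound and the Borel–Cantelli lemma bound the limiting deviation on the ball by $C\zeta(1+1/\eta)$. Eventually no observation lies outside the ball, and that region contributes $o(1)$ to the integral. Let $\zeta\to0$. $\square$

**Proof of Theorem 3:** Factor each component as
$$\phi_{\theta_j}(y,z)=\bar\phi_{\vartheta_j}(y)\,N(z;\,b_j+B_jy,\ \Omega_j^{-1}),$$
and set $u_j=|\Omega_j|^{1/(2\kappa)}/n$. Then $U(\theta_j)=\kappa nu_j+r_j$, where
$$2r_j=(\operatorname{tr}\Omega_j-2\kappa nu_j)+\operatorname{tr}(B_j^\top\Omega_jB_j)+\lambda b_j^\top\Omega_jb_j+\operatorname{tr}\bar\Lambda_j+\lambda\bar\mu_j^\top\bar\Lambda_j\bar\mu_j.$$
Every term is nonnegative, the first by the arithmetic–geometric mean inequality.

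Let $u=\sum_ju_j$, and let $\sigma$ have components $\vartheta_j$ and weights
$$v_j=w_j^{1/(1+\kappa)}(u_j/u)^{\kappa/(1+\kappa)}\le\frac{w_j+\kappa u_j/u}{1+\kappa}.\tag{13}$$
These weights sum to at most one, and $q(y,0)\le(nu/2\pi)^\kappa g_\sigma(y)$. Therefore
$$\frac{F(q)}n-\kappa\log\frac n{2\pi e}\le\frac1n\sum_i\log g_\sigma(y_i)-\kappa(u-1-\log u)-\frac1n\sum_jr_j.\tag{14}$$

Conversely, given a finite $\sigma$ of total weight one, take $w_j=v_j$, $\Omega_j=nv_jI$, $b_j=0$ and $B_j=0$. Then (14) is an equality, with $u=1$ and $\sum_jr_j=O(1)$. By monotone convergence, finite mixtures approach $\mathcal J^*$. The strong law of large numbers, applied to a countable maximizing family, gives almost surely
$$\liminf_n\Big(\frac{F^*}n-\kappa\log\frac n{2\pi e}\Big)\ge\mathcal J^*.\tag{15}$$

Fix a data sequence that is eventually $R$-bounded and satisfies (15) and Lemma 6 for all rational $\eta$. Let $q_n$ be asymptotically optimal, and let $\sigma_n$ be given by (13). By (4), Lemma 6 applies to $g_{\sigma_n}$. Take a subsequence and a limit $\sigma$ as in Lemma 5. Then (14) and (15) yield
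$$\mathcal J^*+\limsup_n\Big[\kappa(u-1-\log u)+\frac1n\sum_jr_j\Big]\le\mathcal J(\sigma)\le\mathcal J^*.$$
So $\sigma$ is a maximizer, $u\to1$, and $\sum_jr_j=o(n)$.

Pass to a further subsequence along which every $w_j$ and $u_j$ converges. The weights of $\sigma$ sum to one, so (13) must become an equality in the limit. This forces $w_j\to v_j$ and $u_j\to v_j$, where $v_j$ now denotes the limiting weight.

Fix $j$ with $v_j>0$. The matrix $\Omega_j/n$ has bounded trace and a determinant bounded away from zero, so $\Omega_j\succeq c_jnI$. Since $r_j=o(n)$, we get $b_j\to0$ and $B_j\to0$. Hence component $j$ converges weakly to $\bar\phi_{\vartheta_j}\otimes\delta_0$.

The limiting weights sum to one, so $q_n$ converges weakly to a member of $\mathcal P^\dagger$. Lemma 3 completes the proof. $\square$

### A.5 The Light-Tail Consistency Theorem

**Proof of Theorem 4:** Fix a data sequence that is eventually $R$-bounded and whose empirical measures converge weakly to $\mathbb P^*$. Let $q=q_n$ be asymptotically optimal. Pass to a subsequence that converges vaguely to a measure $\mathbb Q$ of mass at most one. By Lemma 3 it suffices to prove that $\mathbb Q=\mathbb P^*$, since the convergence is then weak.

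Fix $a\in\mathbb R^D$, $t>0$ and $\gamma\in(0,1)$. Let $f_a(x)=e^{-|x-a|^2/2}$, and define
$$q'=\frac{(1+tf_a)\,q^{[\gamma]}}{1+t\int f_a\,q^{[\gamma]}}.$$
This is a mixture with natural parameters $\gamma\theta_j$ and $\gamma\theta_j+(a,I)$. We bound the two parts of its cost separately.

Rapid growth gives $2\psi(\gamma s+D)\le\psi(s)+C$ for all $s\ge0$. Since $q$ has $o(n)$ components, the sum of $\psi(\operatorname{tr}\Lambda)$ over the components of $q'$ is at most $U(q)+o(n)$.

To control the terms $Q_\theta(0)$, we prune $q'$. A rapidly growing $\psi$ eventually exceeds every power, so by (4) all traces are at most $n^{o(1)}$. A component of $q'$ that is not mild therefore has $Q_\theta(0)\ge n^\tau/2$. Since
$$\sqrt{Q_\theta(x_i)}\ge\sqrt{Q_\theta(0)}-|x_i|\sqrt{\operatorname{tr}\Lambda},$$
it has $Q_\theta(x_i)\ge n^\tau/4$ for every $i$. On the other hand, $q'(x_i)\ge cn^{-R-1}$, because $q$ contains the term $\phi_0/n$. Deleting these components thus changes each $q'(x_i)$ by a factor $1-o(1)$, uniformly in $i$.

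Lemma 1 now leaves at most $\sqrt n$ mild components, at a further loss of $o(n)$ in log-likelihood. Their terms $Q_\theta(0)$ sum to at most $n^{1/2+\tau}=o(n)$. We conclude that
$$F^*\ge\sum_i\log q'(x_i)-U(q)-o(n).$$

Using $q^{[\gamma]}\ge\gamma^{D/2}q$ and $F(q)\ge F^*-o(n)$, this becomes
$$\frac1n\sum_i\log\big(1+tf_a(x_i)\big)\le\log\Big(1+t\int f_a\,q^{[\gamma]}\Big)+\frac D2\log\frac1\gamma+o(1).$$
The function $q^{[\gamma]}-\gamma^{D/2}q$ is nonnegative and has integral at most $1-\gamma^{D/2}$. Hence $\int f_aq^{[\gamma]}\le\int f_aq+1-\gamma^{D/2}$.

Let $n\to\infty$ and then $\gamma\uparrow1$. Divide by $t$ and let $t\downarrow0$. We obtain
$$\int f_a\,\mathrm d\mathbb P^*\le\int f_a\,\mathrm d\mathbb Q\qquad\text{for every }a\in\mathbb R^D.$$
Both sides are continuous in $a$. The left side integrates over $a$ to $(2\pi)^{D/2}$, and the right side to at most that. They are therefore equal everywhere. Convolution with a Gaussian is injective, so $\mathbb Q=\mathbb P^*$. $\square$
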